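# Approximate Manipulation of Nanson's and Baldwin's Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Nanson's and Baldwin's rules, $n+1$ manipulators can make any candidate win against $n$ unweighted votes, by reversing every vote and casting one more. We prove that, in the worst case and with an unbounded number of candidates, no polynomial-time method improves on this by more than a constant factor, even when a single manipulator would suffice. This assumes $\mathrm{P}\ne\mathrm{NP}$ for Baldwin's rule and $\mathrm{FPT}\ne\mathrm{W[1]}$ for Nanson's rule. Under the same assumptions, no polynomial-time algorithm can distinguish an election that one extra vote decides from one whose winner survives arbitrary changes to a small constant fraction of the votes. For Nanson's rule, $\mathrm{P}\ne\mathrm{NP}$ alone excludes approximation ratio $n^{1-\varepsilon}$. For Baldwin's rule, ratio $n^{1/2-\varepsilon}$ remains out of reach when each vote is randomized with any fixed probability below one, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

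## Introduction

How much protection does a voting rule get from being NP-hard to manipulate? Sometimes very little. Coalitional manipulation of the Borda rule is NP-hard (Betzler, Niedermeier, and Woeginger 2011; Davies et al. 2014), yet a greedy method succeeds with at most one more manipulator than necessary (Zuckerman, Procaccia, and Rosenschein 2009). A better measure of protection is the number of extra voters that a computationally bounded coalition has to recruit.

Narodytska, Walsh, and Xia (2011) raised this issue for two elimination versions of Borda, the rules of Nanson and Baldwin. They proved both NP-hard to manipulate with one voter, which excludes approximation ratios below 2. They also tested five approximation methods, and showed that under Baldwin's rule one of them can waste a number of votes linear in the number $n$ of non-manipulators. This left open whether a better method could come close to the guarantee known for Borda.

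We show that, under standard assumptions, every efficient method has this linear worst case. For both rules, it is hard to tell whether one manipulator suffices or $\delta n$ manipulators are too few, where $\delta>0$ is an absolute constant. The problem is NP-hard for Baldwin's rule (Theorem 1). For Nanson's rule, it has no polynomial-time algorithm unless $\mathrm{FPT}=\mathrm{W[1]}$ (Theorem 2). The best approximation ratio, as a function of $n$, is therefore $\Theta(n)$ under the respective assumptions.

The difficulty lies in obtaining a constant fraction. Copying every vote many times turns hardness of tie-breaking (Mattei, Narodytska, and Walsh 2014) into a large gap, but only against coalitions too small to do more than break ties. With $m$ candidates, that argument stops at about $n/m$ voters. A coalition of $\delta n$ voters can shift a Borda score by about $\delta nm$, whereas eliminating one candidate shifts it by at most $n$. Such a coalition can overrule any gadget built from a few candidates. For Baldwin's rule, we overcome this with an inequality that accumulates small losses along the whole elimination order. For Nanson's rule, we use groups of candidates of geometrically decreasing size.

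## Preliminaries

Let $C$ be a set of $m$ candidates. A vote is a linear order on $C$, and a profile is a list of $n$ unweighted votes. The *margin* of $c$ over $d$ is the number of votes with $c\succ d$ minus the number with $d\succ c$. Ties are broken by an arbitrary polynomial-time procedure.

Given a profile and a candidate $p$, let $\mathrm{opt}$ be the least number of additional votes that make $p$ win. A method has *ratio* $\rho$ if it always returns a successful manipulation with at most $\rho\cdot\mathrm{opt}$ votes. We distinguish two kinds of profiles.

- In a *dead heat* between $p$ and $w$, each of the two can be made the winner by adding one vote.
- In a *landslide of size $k$* for $w$, candidate $w$ wins after any sequence of at most $k$ changes. A *change* adds, deletes or replaces a vote.

We describe elections by antisymmetric matrices $M$, starting from zero. The instruction "$c$ beats $d$ by $t$" adds $t$ to $M(c,d)$ and $-t$ to $M(d,c)$. Applied to sets, it refers to all pairs of their members. An *$\eta$-perturbation* of $M$ is an antisymmetric matrix whose entries differ from those of $M$ by at most $\eta$.

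We need to realize matrices with few votes. A *staircase* between disjoint sets $U=\{u_1,\dots,u_r\}$ and $V$ consists of the pairs $(u_i,v)$ with $i\le\beta(v)$, for some thresholds $\beta(v)\in\{0,\dots,r\}$. A relation is *elementary* if it is a union of staircases and strict weak orders on pairwise disjoint sets of candidates. Matchings and complete bipartite relations are examples. The matrix of a relation lets $c$ beat $d$ by 1 for each pair $(c,d)$ in it. We say that $M$ has *weight* $W$ if it is given as a combination of such matrices for elementary relations, with coefficients that are positive multiples of $1/2$ and sum to $W$.

The next lemma uses the standard technique of cancelling pairs of votes (McGarvey 1953; Bachmeier et al. 2019).

**Lemma 1.** *If $M$ has weight $W$, then for every integer $K\ge1$ we can construct a profile $P(M,K)$ with $n=4WK$ votes and margin matrix $4KM$. After at most $\eta n/(2W)$ changes, the margin matrix is $4K$ times an $\eta$-perturbation of $M$.*

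**Proof:** For each elementary relation, we give two votes that agree exactly on its pairs.

For a weak order, list the classes in order in both votes, reversing the order within each class in the second vote. For a staircase, the first vote lists $u_1,\dots,u_r$ and places each $v$ after exactly $\beta(v)$ of them. The second vote lists $U$ and then $V$, each in the reverse of its order in the first vote. For a union, concatenate the pieces in opposite orders in the two votes, treating unused candidates as singleton pieces.

For a relation with coefficient $t$, take $2tK$ copies of its two votes. Finally, $\eta n/(2W)=2\eta K$, and each change alters each margin by at most 2. □

## Nanson's and Baldwin's Rules

For $c\in S\subseteq C$, define the *score*
$$\sigma(c,S)=\sum_{d\in S}M(c,d).$$
If $M$ is the margin matrix, the Borda score of $c$ in the election restricted to $S$ is $\bigl(\sigma(c,S)+n(|S|-1)\bigr)/2$. The scores $\sigma(c,S)$ sum to zero over $S$.

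Let $S$ be the set of remaining candidates. Baldwin's rule repeatedly eliminates one candidate with minimum score. Nanson's rule repeatedly eliminates all candidates with negative score, that is, with Borda score below the average. If all scores are zero, it chooses the winner by tie-breaking. Both rules elect a Condorcet winner when there is one, and both are unaffected by multiplying $M$ by a positive number. An $\eta$-perturbation moves each score by at most $\eta|S|$.

Our main tool for Baldwin's rule bounds how quickly the minimum score can fall.

**Lemma 2.** *Let Baldwin's rule eliminate $c_1,c_2,\dots$ under $M$, and let $S_u$ be the set remaining at the start of round $u$. Let $T$ be a set of rounds with first element $\alpha$ and last element $\tau$. For $u<\tau$, let $u^+$ be the first round of $T$ strictly after $u$. Then*
$$\sigma(c_\tau,S_\tau)\ \ge\ \sigma(c_\alpha,C)-\sum_{u<\tau}M(c_{u^+},c_u).$$

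**Proof:** We have $\sigma(c_\alpha,S_\alpha)=\sigma(c_\alpha,C)-\sum_{u<\alpha}M(c_\alpha,c_u)$. If $s<t$ are consecutive in $T$, then $c_s$ has minimum score in $S_s$, so
$$\sigma(c_t,S_t)=\sigma(c_t,S_s)-\sum_{s\le u<t}M(c_t,c_u)\ \ge\ \sigma(c_s,S_s)-\sum_{s\le u<t}M(c_t,c_u).$$
Combining these relations proves the lemma. □

## Manipulation of Baldwin's Rule

**Theorem 1.** *There is a constant $\delta>0$ such that, under Baldwin's rule, it is NP-hard to distinguish a dead heat between given candidates $p$ and $w$ from a landslide of size $\delta n$ for $w$.*

The construction has two large classes of candidates, the *spine* and the *tokens*. Eliminating a member of either class weakens that class relative to the other, so the rule tends to wipe out one class first. Candidate $p$ survives only if the two classes shrink at the same rate. We show that maintaining this unstable balance requires an almost satisfying assignment to a formula.

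**Proof:** We first fix the source problem. Feige (1998, Proposition 2.1.2) derives the following from the PCP theorem. Consider formulas with three distinct variables per clause and five occurrences per variable. For some $\gamma_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a $\gamma_0$ fraction of the clauses.

Replace each variable by five copies, one per occurrence, joined by a cycle of five implications. This multiplies the number of clauses by four. An assignment violating $u$ new clauses yields one violating at most $5u$ original clauses: give each variable the value of its first copy. After negating some variables, each variable occurs twice positively and once negatively, and each clause has two or three literals. The gap is now $\gamma=\gamma_0/20$.

Let the formula have $v$ variables and $q$ clauses, so that $v\le q\le 3v/2$. By taking disjoint copies, we may assume that $q$ exceeds any fixed constant.

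**The candidates.** Put $N=2v+1+q$.

- The spine is $A=\{a_1,\dots,a_N\}$. Variable $i$ has the *variable candidates* $a_{2i-1}$ and $a_{2i}$. We write $a^*=a_{2v+1}$. Clause $j$ has the *clause candidate* $a_{2v+1+j}$.
- The set $F$ of tokens contains $f_i$ and $f_i'$ for the positive occurrences of variable $i$, $g_i$ for its negative occurrence, and a spare token $h_i$. It also contains one token $f^*$. Thus $|F|=4v+1$ and $N+v/2\le|F|\le2N$.
- The set $Y$ contains three *selectors* for each member of $A\cup F$, which we call their owner.
- There are also candidates $p$ and $w$, a set $B$ of size $N$, and an ordered set $Z$ of size $100N$.

In total, $m\le114N\le456q$.

Each token has a *span*, which is a subset of $A$. The span of $f_i$ contains $a_{2i-1}$, that of $f_i'$ contains $a_{2i}$, and that of $g_i$ contains both. Each of these three spans has one further member, the candidate of the clause containing the occurrence. The span of $f^*$ is $\{a^*\}$, and that of $h_i$ is empty.

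**The margins.**

1. For $j>i$, $a_j$ beats $a_i$ by 2. Each clause candidate beats $a^*$ by a further 3.
2. Each token beats $A$ by 1, and its span by a further 1. Also, $h_i$ beats $g_i$ by 1.
3. Each selector beats its owner by 1.
4. Candidate $p$ beats $A$ by $3/2$, and $F$ beats $p$ by $1/2$.
5. The set $B$ beats $A\cup F$ by 2, and beats $p$ by 40.
6. Candidate $w$ beats every other candidate except $p$ by 1.
7. For $c\in A\cup F\cup Y\cup B$, the first $\beta(c)$ members of $Z$ beat $c$ by $1/2$.

The initial score of $p$ is $\sigma_0=3N/2-|F|/2-40N$, which lies in $[-39.5N,-39N]$. Items 1–6 give each $c\in A\cup F\cup Y$ an initial score that is a multiple of $1/2$ in $[-10N,10N]$. We can therefore choose $\beta(c)\in\{0,\dots,100N\}$ so that $\sigma(c,C)=\sigma_0$. For $b\in B$, we take $\beta(b)=80N+78$.

The span relation is bipartite with maximum degree three, so it is a union of three matchings. All the other relations listed are elementary. Hence the weight $W$ of $M$ is an absolute constant. The reduction outputs $P(M,m)$, although the analysis holds for $P(M,K)$ with any $K\ge1$.

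**The scores.** Suppose the remaining set $S$ contains $B\cup Z\cup\{p,w\}$. Let $x$ and $y$ be the numbers of eliminated spine candidates and tokens. A remaining $c\in A\cup F\cup Y\cup\{p\}$ has score $\sigma_0-\ell(c)$, where $\ell(c)=\sum_{d\notin S}M(c,d)$ is its *load*. Among these candidates, minimum score thus means maximum load. For remaining $a\in A$ and $f\in F$,
$$\ell(p)=\frac{3x-y}{2},\qquad \ell(a)\le2x-y+3,\qquad \ell(f)\le x+3.\tag{1}$$
Every $b\in B$ has score $2|S\cap(A\cup F)|-40N$, and $p$ has score $\frac32|S\cap A|-\frac12|S\cap F|-40N$. Therefore, for $b\in B$ and $z\in Z\cup\{w\}$,
$$\sigma(b,S)\ge\sigma(p,S)+\tfrac12|S\cap(A\cup F)|,\qquad \sigma(p,S)\le-38N,\qquad \sigma(z,S)\ge-1.\tag{2}$$

**Satisfiable formulas.** Fix a satisfying assignment. We construct an order in which every eliminated candidate has minimum score under $M$, possibly with ties. Arrange $A\cup F$ into ordered *batches* as follows.

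- For $i=1,\dots,v$, take the batch $(a_{2i-1},a_{2i},g_i,h_i)$ if variable $i$ is true. Otherwise take $(a_{2i-1},f_i)$ and then $(a_{2i},f_i')$.
- Take $(a^*,f^*)$.
- For each clause in order, take its candidate followed by the token of one of its true literals. This token has not yet been used.
- Take each remaining token as a batch by itself, with the spare tokens last.

Define the *excess* of $a\in A$ as $\ell(a)-(2x-y)$, and that of $f\in F$ as $\ell(f)-x$. Imagine first that we eliminate the batches and keep all the selectors. Up to the start of a candidate's own batch, its excess behaves as follows.

- A token's excess never decreases, because $g_i$ always precedes $h_i$. It stays between 0 and 3.
- The excess of a variable candidate or of $a^*$ stays at 0.
- A clause candidate's excess falls by 1 for each of its tokens used in a variable batch. It then rises by 3 when $a^*$ is eliminated, and stays constant afterwards.

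In each case, the excess of $c$ has a value $r(c)\in\{0,1,2,3\}$ when its batch starts, and is at most $r(c)$ before then.

Our order begins by eliminating $r(c)$ selectors of each $c$. During these rounds, the remaining selectors have load 0 and no load is positive. We then eliminate the batches. Now every candidate has excess at most 0 before its batch, and exactly 0 when its batch starts.

A batch of size two or four starts with $x=y$, and $x\ge y$ throughout it. Each of its members has load exactly $2x-y$ when its turn comes. For spine candidates, this holds because their excess stays at 0. For tokens, it holds because their excess at that moment equals $x-y$: both are 1 in a batch of size two, and in a batch of size four they are 2 for $g_i$ and 1 for $h_i$.

No other load is larger. A token waiting in the current batch has excess at most $x-y$. Other tokens and all selectors have load at most $x\le 2x-y$. Other spine candidates and $p$ have load at most $2x-y$.

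In the singleton batches, $x=N\le y$. The token due has load $N$, and no load is larger. By (2), the members of $B\cup Z\cup\{w\}$ have scored at least as much as $p$ in all rounds so far.

Finally, we eliminate $B$. Each remaining member of $B$ has score $-40N$. This is a minimum, since $p$ has score $-40|S\cap B|$, selectors have score $\sigma_0-1\ge-40N$, and all others have score at least $-1$. Afterwards, $p$ has margin zero against every remaining candidate.

Let the manipulator rank $p$ first and put the eliminated candidates at the bottom, in reverse order of elimination. In each round, the intended candidate is last among the remaining candidates in this vote, so it becomes the unique minimum. Once $B$ is gone, $p$ is the Condorcet winner and wins.

If the manipulator instead ranks $p$ last, then $p$ is eliminated first and $w$ becomes the Condorcet winner. The profile is therefore a dead heat.

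**Formulas far from satisfiable.** Suppose that every assignment violates at least $\gamma q$ clauses. Put $\eta=\gamma/10^5$ and $E=4\eta m+6$. For large $q$, we have $E\le\gamma q/50$. In particular,
$$E<N,\qquad 2E<v/2,\qquad 3E+1<\gamma q.$$
We show that $w$ wins under every $\eta$-perturbation $\widetilde M$. Lemma 1 then gives the theorem with $\delta=\eta/(2W)$.

Let $c_1,c_2,\dots$ be the elimination order under $\widetilde M$. Scores and loads still refer to $M$. Let $\rho$ be the first round that eliminates a candidate outside $A\cup F\cup Y$. If $c_\rho=p$, then $w$ becomes the Condorcet winner and wins. Suppose for a contradiction that $c_\rho\ne p$.

In every round up to $\rho$, the eliminated candidate scores at most $2\eta m$ more than $p$. By (2), it follows that $c_\rho\in B$ and that at most $E$ members of $A\cup F$ remain in round $\rho$. By (1), it also follows that, at the start of each earlier round,
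$$y\le x+E\ \text{ if a spine candidate is eliminated},\qquad x\le y+E\ \text{ if a token is eliminated}.\tag{3}$$

Let $t<\rho$ be the last round that eliminates a spine candidate. From now on, $x$ and $y$ denote the counts at the start of round $t$. By (3), $y<N+E<|F|-E$, so some token is eliminated between rounds $t$ and $\rho$. Let $t'$ be the first such round. Its starting counts are $x+1$ and $y$, and so
$$N-E\le x+1\le y+E.\tag{4}$$

Apply Lemma 2 to $\widetilde M$, with a set $T$ of rounds before $\rho$ that eliminate members of $A\cup F$. Under $\widetilde M$, candidate $c_\alpha$ has initial score at least $\sigma_0-\eta m$, and $c_\tau$ scores no more than $p$ in round $\tau$. Passing from $\widetilde M$ to $M$ changes the score of $p$, and the sum in the lemma, by at most $\eta m$ each. Hence
$$\sum_{u<\tau}M(c_{u^+},c_u)\ \ge\ \ell_\tau(p)-3\eta m,\tag{5}$$
where $\ell_\tau(p)$ is the load of $p$ at the start of round $\tau$. A selector $c_u$ always contributes at most 0 to this sum. We use (5) twice.

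*Most of the spine is eliminated in order.* Call a spine candidate eliminated by round $t$ *orderly* if its index is smaller than that of every spine candidate eliminated after it, up to round $t$. Let $k$ be the number of spine candidates eliminated by round $t$ that are not orderly. Take $T$ to be the rounds of the orderly candidates, so $\tau=t$.

An orderly $c_u$ contributes 2 to (5), with at most 3 more if $c_u=a^*$. For any other spine candidate $c_u$, candidate $c_{u^+}$ has the least index among the spine candidates eliminated in rounds $u+1,\dots,t$. This index is smaller than that of $c_u$, so the contribution is at most $-2$. A token contributes at most $-1$. Therefore
$$2x-4k+3-y\ \ge\ \frac{3x-y}{2}-3\eta m.$$
By (4), $4k\le E/2+3+3\eta m\le 2E$, so $k\le E/2$.

*Most of the spine is covered by spans.* For a spine candidate eliminated by round $t$, its *follower* is the first token eliminated after it. Call the candidate *covered* if it lies in its follower's span, and let $k'$ be the number of covered candidates.

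Ignoring selectors, split $c_1,\dots,c_{t'}$ into maximal runs of spine candidates and of tokens. Take $T$ to be the first rounds of these runs, so $\tau=t'$. For a spine candidate $c_u$, candidate $c_{u^+}$ is its follower. It thus contributes 2 if it is covered and 1 otherwise. For a token $c_u$, candidate $c_{u^+}$ is in the spine, so the contribution is at most $-1$. Therefore
$$(x+1)+k'-y\ \ge\ \frac{3(x+1)-y}{2}-3\eta m.$$
By (4), $k'\ge(x+1+y)/2-E\ge N-5E/2$.

*Reading off an assignment.* Call a spine candidate *good* if it is orderly and covered, and *bad* otherwise. At most $3E$ members of $A$ are bad. Call a token *early* if it is the follower of a good variable candidate, and *late* if it is the follower of a good clause candidate. Good candidates are eliminated in increasing order of index. A token that is both early and late must therefore be the follower of the last good variable candidate, so there is at most one such token.

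Set variable $i$ to true exactly when $g_i$ is early. Consider a clause whose candidate is good and has a follower that is not early. This follower represents an occurrence in the clause. If it is $g_i$, then variable $i$ is false and the clause is satisfied. If it is $f_i$ or $f_i'$, let $a$ be the variable candidate in its span. If $a$ is good, its follower is an early token whose span contains $a$. This token can only be $g_i$, so variable $i$ is true and the clause is again satisfied.

Thus every violated clause has a bad clause candidate, or contains the positive occurrence attached to a bad variable candidate, or contains the occurrence whose token is both early and late. Each bad candidate accounts for at most one clause. At most $3E+1<\gamma q$ clauses are violated, a contradiction. □

## Manipulation of Nanson's Rule

Nanson's rule removes many candidates at once, so Lemma 2 does not apply. We instead check constraints one group at a time, arranging that the group being checked makes up a constant fraction of the remaining candidates. The number of candidates is exponential in the number of checks. We therefore assume $\mathrm{FPT}\ne\mathrm{W[1]}$, which says that cliques of size $k$ cannot be detected in time $f(k)$ times a fixed polynomial, for any computable $f$. This assumption follows from the Exponential Time Hypothesis (Cygan et al. 2015).

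In both constructions below, $w$ ties with $p$ and beats everyone else by at least 1. Under a perturbation with $\eta<1/2$, its score is positive in every set containing it other than $\{w\}$ and $\{w,p\}$. Thus *$w$ wins unless the rule reaches the set $\{w,p\}$*.

**Theorem 2.** *Unless $\mathrm{FPT}=\mathrm{W[1]}$, no polynomial-time algorithm distinguishes, under Nanson's rule, a dead heat between given candidates $p$ and $w$ from a landslide of size $10^{-5}n$ for $w$.*

**Proof:** We reduce from Grid Tiling. Each cell of a $k\times k$ grid has a nonempty set of allowed values in $\{1,\dots,q\}^2$. We must choose one value per cell so that vertical neighbours agree in the first coordinate and horizontal neighbours in the second. This problem, due to Marx, is W[1]-hard with parameter $k$ (Cygan et al. 2015, Theorem 14.28). Assume $k\ge2$.

**The candidates.** Put $r=\lceil2\log_{10}q\rceil+3$ and $L=r+k^2+1$. We use layers $0,\dots,L+1$. The cells, read row by row, occupy layers $r+1,\dots,L-1$. Layer $L$ is an extra cell with one allowed value.

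Draw an arc $i\to i+1$ for $r<i<L$, and an arc $i\to i+k$ for each pair of vertical neighbours. An arc between grid neighbours carries their equality constraint, and the other arcs carry no constraint. Two values *agree* along an arc if they meet its constraint.

Let $s_i=10^{L+1-i}$. Layer $i$ contains a set $H_i$ of $s_i$ *clock* candidates, with $H_{L+1}=\{w\}$. If the layer is a cell, it also contains a set $X_i$ with $s_i$ *tokens* for each allowed value. Otherwise $X_i=\emptyset$. We add the candidate $p$. There are at most $s_1/100$ tokens, and $m=O(10^{k^2}q^2)$.

**The margins.**

1. For $j>i$, $H_j$ beats $H_i$ by 200.
2. For $1\le i<j$, $X_j$ beats $H_i$ by 1. For $i>j$, $H_i$ beats $X_j$ by 1.
3. For each arc $i\to j$, $H_i$ beats $X_j$ by 10, and each token in $X_j$ beats every agreeing token in $X_i$ by 10.
4. For $i<L$, $p$ beats $H_i$ by 1 and $X_i$ beats $p$ by 1. For layer $L$, both directions are reversed.
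5. The first $\beta(c)$ members of $H_0$ beat token $c$ by 1, where $\beta(c)$ is the initial score of $c$ under items 1–4.

A token gains between $s_1$ and $10s_1/9$ from earlier clocks in item 2. Its other terms in items 1–4 have total absolute value below $s_1/5$. So $0\le\beta(c)\le s_0$, and item 5 makes the initial score of every token zero.

Item 2 consists of two staircases. The arcs split into four matchings of layers, each of which gives two elementary relations in item 3. We can therefore take $W=200+2+80+4+1=287$. The reduction outputs $P(M,m)$. By Lemma 1, a landslide of size $10^{-5}n$ follows if $w$ wins under every $1/100$-perturbation.

**One round.** Fix such a perturbation, and number the rounds from 0. Scores below refer to $M$. Suppose that round $i\le L$ starts with
$$S=\{p\}\cup H_i\cup\dots\cup H_{L+1}\cup T,\tag{6}$$
where $T$ is a set of tokens from layers $i$ and later. Suppose also that $p$ survives this round.

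Let $h=s_i+\dots+s_{L+1}$, so that $h<10s_i/9$ and $h+1\le1.2s_i$. Since $|X_L|=s_L$, the score of $p$ is at most $h-1-|T|$. Its survival implies
$$h-1-|T|+\frac{h+1+|T|}{100}\ge0,$$
and hence $|T|\le1.2s_i$. The perturbation therefore moves each score by at most $0.024s_i$. Moreover:

- members of $H_i$ have score at most $-200s_{i+1}+10|T|+1<-7s_i$;
- later clock candidates have score at least $200(s_i-s_i/90)-|T|-1>100s_i$;
- remaining members of $X_i$ have score at most $-s_{i+1}=-0.1s_i$.

The round thus removes all of layer $i$ and no later clock candidate. By induction, (6) holds in every round up to $L$ that $p$ reaches.

Now let $i\to j$ be an arc, and let $c\in X_j$ survive round $i$. Let $D_i(c)$ be the set of tokens in $T$ that $c$ beats in item 3. The score of $c$ is at most $h+1-10s_i+10|D_i(c)|$, and it is at least $-0.024s_i$. Hence
$$|D_i(c)|>0.8s_i.\tag{7}$$

**Instances without a solution.** Suppose that $p$ survives round $L$. Its score in that round is $|T|-s_L$, so some token $c_L\in X_L$ is present. For $i=L-1,\dots,r+1$, we choose a token $c_i\in X_i$ that is present in round $i$, as follows.

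The tokens already chosen all survived round $i$. We have $D_i(c_{i+1})\subseteq X_i$, because earlier layers are gone. If there is no arc $i\to i+k$, choose any member of this set, which is nonempty by (7). Otherwise, (7) and $|T|\le1.2s_i$ show that $D_i(c_{i+1})$ and $D_i(c_{i+k})$ intersect, and we choose $c_i$ in their intersection.

The chosen values agree along all arcs, so they solve the instance. If there is no solution, $p$ is therefore eliminated by round $L$. The set $\{w,p\}$ is then never reached, and $w$ wins.

**Instances with a solution.** Call a token *selected* if it belongs to $X_L$ or has the value that a fixed solution gives its cell. The manipulator ranks $p$ first, then the selected tokens, then the clock candidates, and then the other tokens. This vote is a $1/(4m)$-perturbation, so the analysis above applies. It cannot change the sign of a nonzero integer score.

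In round 0, $p$ has positive score and all tokens have score zero. The selected tokens are in the top half of the manipulator's vote and survive. The other tokens are in the bottom half and are eliminated.

Suppose that round $i$, with $1\le i\le L$, starts with exactly the selected tokens of layers $i$ and later. Then $p$ has nonnegative score and is ranked first, so it survives. Consider a selected token in layer $j>i$. For each arc into $j$, the two terms of item 3 either cancel or are both absent. The token gains $10s_j$ from $H_{j-1}$ in item 2. It loses at most $s_j/9$ to later clocks, at most $2s_j$ to later tokens, and at most 1 to $p$. So it survives as well. After round $L$, only $p$ and $w$ remain, and the manipulator's vote makes $p$ win.

A vote that ranks all tokens last eliminates them in round 0. Then $p$ cannot survive round $L$, and $w$ wins. The profile is therefore a dead heat.

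The reduction takes time $2^{O(k^2)}q^{O(1)}$. A polynomial-time algorithm for distinguishing the two cases would put Grid Tiling in FPT. □

If we assume only $\mathrm P\ne\mathrm{NP}$, copying votes gives a slightly smaller gap. As in the reduction of Narodytska, Walsh, and Xia (2011), the manipulator chooses a cover in the first round.

**Theorem 3.** *For every fixed $\varepsilon>0$, it is NP-hard under Nanson's rule to distinguish a dead heat between given candidates $p$ and $w$ from a landslide of size $n^{1-\varepsilon}$ for $w$.*

**Proof:** Take a Set Cover instance with universe $V$, sets $U_1,\dots,U_t$ and bound $k$. By duplicating elements, assume $|V|\ge t\ge1$. The candidates are $V\cup\{a_1,\dots,a_t,p,w,b_1,b_2\}$. Define $M$ in four steps.

1. Each $v\in U_j$ beats $a_j$ by 2, and $p$ beats each $a_j$ by 2. The set $V$ beats $p$ by 1, and $w$ beats $V$ by 1.
2. Choose the margins of $V$ and $p$ against $b_2$ so that each $v\in V$ has score 1 and $p$ has score $2k+1$.
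3. Let $w$ beat $b_2$ and every $a_j$ by one more than the sum of the absolute values of all entries so far.
4. Let $b_2$ and the $a_j$ beat $b_1$ by the positive amounts that give $b_2$ score 1 and each $a_j$ score 0. Let $w$ beat $b_1$ by 1.

Treating each pair as an elementary relation, the weight $W$ is polynomial in $m$.

A $1/(2m)$-perturbation preserves the sign of every nonzero score. Under such a perturbation, the first round removes $b_1$ and the $a_j$ with $j$ in some set $J$. The second round removes $b_2$, the other $a_j$, and exactly the elements covered by $J$. It also removes $p$ if and only if $|J|>k$. If $p$ and an uncovered element remain, the third round removes $p$. So $\{w,p\}$ is reached exactly when $J$ is a cover of size at most $k$.

Output $P(M,K)$ with $K=(4Wm)^{\lceil1/\varepsilon\rceil}$. One manipulator can select any $J$ by ranking $p$ first, the $a_j$ with $j\notin J$ next, and the other $a_j$ last. A cover of size at most $k$ makes $p$ win, and $J=\emptyset$ makes $w$ win. If no such cover exists, Lemma 1 gives a landslide of size $n/(4Wm)\ge n^{1-\varepsilon}$. □

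## Approximation Methods

We can now determine, up to a constant factor, the best ratio that an approximation method can guarantee.

**Corollary 1.** *Assume $\mathrm P\ne\mathrm{NP}$ for Baldwin's rule, and $\mathrm{FPT}\ne\mathrm{W[1]}$ for Nanson's rule. There is a constant $\delta>0$ such that the following hold for each rule.*

1. *Ratio $n+1$ is achievable in polynomial time, but ratio $\delta n$ is not.*
2. *No polynomial-time method finds a manipulation with at most $\max(1,\delta n)$ votes on every instance with $\mathrm{opt}\le1$.*
3. *The least number of changes that alters the winner cannot be approximated within factor $\delta n$ in polynomial time.*

**Proof:** If $p$ does not already win, reverse every vote and add one vote ranking $p$ first. This makes $p$ the Condorcet winner and gives ratio $n+1$.

For the lower bounds, take $\delta$ to be the smaller of the constants in Theorems 1 and 2. The reductions have $n\ge m$, so we may assume $\delta n\ge1$. In a dead heat, $\mathrm{opt}\le1$ and one change alters the winner. In a landslide for $w$, both quantities exceed $\delta n$. Each proposed algorithm would distinguish the cases. For part 2, run the method for its time bound and check its output. □

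Dead heats rely on exact ties, so one might expect the hardness to disappear when votes are noisy. For Baldwin's rule, much of it remains. The *$\theta$-noisy version* of a profile keeps each vote independently with probability $\theta$, and otherwise replaces it by a uniformly random vote. The manipulators see the result.

**Theorem 4.** *Fix rationals $0<\theta<1$ and $0<\varepsilon<1/2$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time method for Baldwin's rule achieves, for every profile and preferred candidate, ratio $n^{1/2-\varepsilon}$ on the $\theta$-noisy version with probability at least $2/3$.*

**Proof:** Use the matrix $M$ and the constants $\eta,\delta$ from Theorem 1, with $K=m^{\lceil3/\varepsilon\rceil}$. The expected margin matrix of the noisy version of $P(M,K)$ is $4\theta KM$. By Hoeffding's inequality, all margins are within $m\sqrt n$ of their expectations with probability at least $1-2m^2e^{-m^2/2}$. Assume this event, and take $m$ large.

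If the formula is satisfiable, use $\lfloor m^2\sqrt n\rfloor+1$ copies of the manipulating vote from Theorem 1. Each copy lowers the score of the intended candidate by at least 2 relative to every other, while the noise moves each score by at most $m^2\sqrt n$. The intended order is therefore followed, and $p$ again becomes the Condorcet winner. Hence $\mathrm{opt}\le2n^{1/2+2\varepsilon/3}$. When the method achieves its ratio, it returns at most $2n^{1-\varepsilon/3}<\theta\delta n$ votes.

If the formula is far from satisfiable, the noise and $\theta\delta n$ added votes together move each margin by at most $2\theta\delta n=4\theta K\eta$. After scaling, this is an $\eta$-perturbation of $M$, so $\mathrm{opt}>\theta\delta n$. The size of the returned manipulation thus distinguishes the two cases with probability at least $2/3-o(1)$. □

## Other Related Work

Bartholdi and Orlin (1991) proved that STV is NP-hard to manipulate, and Davies, Narodytska, and Walsh (2012) did the same for Coombs' rule and other elimination rules. Boehmer, Bredereck, and Peters (2023) showed that deciding whether some tie-breaking makes a candidate the Baldwin winner is NP-hard with eight voters. These results concern exact solutions.

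For scoring rules without elimination, Xia, Conitzer, and Procaccia (2010) gave a method that uses at most $m-2$ extra manipulators. Keller, Hassidim, and Hazon (2017) approximate the score of the strongest rival instead. Xia (2012) studied the margin of victory for many rules. Part 3 of Corollary 1 concerns the version that also allows votes to be added and deleted.

Baumeister, Hogrebe, and Rothe (2020) proposed testing hardness results in social choice against random perturbations, and Theorem 4 is a result of this kind. Durand (2026) determines when Nanson's and Baldwin's rules are coalitionally manipulable in a model of random elections with a fixed number of candidates. That work concerns the existence of manipulations rather than the cost of finding them.

## Conclusions

Under Borda, an efficient coalition needs at most one extra member. With elimination rounds, it can need a constant fraction of the electorate to do what a single voter could have done. We proved this for Baldwin's rule assuming $\mathrm P\ne\mathrm{NP}$, and for Nanson's rule assuming $\mathrm{FPT}\ne\mathrm{W[1]}$. These are worst-case results with many candidates, and the constants are small.

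Several questions remain. Is the linear gap NP-hard for Nanson's rule, or do the two rules differ in this respect? How large can $\delta$ be made? Finally, can dead heats be efficiently distinguished from landslides under STV or Coombs' rule?
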